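# A Classification of the Parameter Sets that Admit Parametric Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximation set for a parametric optimization problem contains a near-optimal solution for every parameter vector. Nemesch, Ruzika, Thielen, and Wittmann recently showed that small approximation sets exist if the parameter set is a polyhedron and all objective values are non-negative. We determine exactly which parameter sets have this property. Our classification covers bounded semialgebraic sets, convex or not, and hence also polynomial parameter dependencies.

Minimization is approximable if and only if the closed convex hull of the parameter set is a polytope. Maximization with non-negative objective values is always approximable. Maximization with merely non-negative optimal values is approximable if and only if the parameter set lies on finitely many lines.

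In each positive case, an algorithm for the non-parametric problem lifts to a polynomial-time parametric algorithm with arbitrarily small loss. In each negative case, no constant factor is achievable even for paths in planar acyclic graphs, where $n^{\Omega(\log n)}$ paths are needed. For minimization, we also characterize approximability over arbitrary compact sets, and we determine the worst-case cardinality over every convex body up to a factor that depends only on the dimension.

## 1 Introduction

The costs in an optimization model often depend on quantities that become known only when a decision is due. Parametric optimization prepares for this by computing a list of solutions that serves all possible values of these quantities. The set of possible values is chosen by the modeler. It may be a box, a confidence ellipsoid, or a curve traced out over time. This article asks for which choices a short list exists.

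**Definition 1.** An instance of a *$p$-parametric optimization problem* is a triple $(\Lambda,X,f)$ with a *parameter set* $\Lambda\subseteq\mathbb R^p$, a set $X$ of solutions, and a map $f\colon X\to\mathbb R^{p+1}$. Writing $\hat\lambda:=(\lambda,1)$, the value of $x$ at $\lambda$ is
$$F_\lambda(x):=\hat\lambda^{\mathsf T}f(x),$$
and $F^*(\lambda)$ is the optimal value. A set $S\subseteq X$ is a *$\beta$-approximation set* if, for each $\lambda\in\Lambda$, some $x\in S$ satisfies $F_\lambda(x)\le\beta F^*(\lambda)$ (minimization, $\beta\ge1$) or $F_\lambda(x)\ge\beta F^*(\lambda)$ (maximization, $0<\beta\le1$).

Since $\Lambda$ need not be convex, this includes non-linear dependencies. The objective $\sum_i g_i(t)f_i(x)+f_{p+1}(x)$ with $t\in D$ corresponds to $\Lambda=g(D)$.

Exact solution sets can have superpolynomial cardinality; see the survey [15]. For shortest paths with one parameter, Carstensen [9] and Mulmuley and Shah [14] proved a lower bound of $n^{\Omega(\log n)}$. Gajjar and Radhakrishnan [11] extended it to planar graphs.

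Approximation avoids these bounds. Following Katoh and Ibaraki [13], general methods were developed by Diakonikolas and Yannakakis [10], Bazgan et al. [6], and Helfrich et al. [12]. They require that $\Lambda$ is an orthant and, up to a translation, that $f\ge0$.

The most general result is due to Nemesch, Ruzika, Thielen, and Wittmann [16]. It applies to every polyhedron $\Lambda$ on which all values $F_\lambda(x)$ are non-negative. They also show that, for maximization over $\mathbb R^2_{\ge0}$, the weaker condition $F^*\ge0$ does not suffice, and they leave the case of one parameter open. These results do not tell us whether polyhedrality is necessary, or what happens for non-linear dependencies.

## 2 Our Contribution

We consider the three types of problems distinguished in [16]:

- **MIN:** minimization with $F_\lambda(x)\ge0$ for all $\lambda\in\Lambda$ and $x\in X$;
- **MAX:** maximization under the same condition;
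- **MAX\*:** maximization with $F^*(\lambda)\ge0$ for all $\lambda\in\Lambda$.

A type is *approximable over $\Lambda$* if every problem of this type that satisfies Assumption 1(b) below has $(1\pm\varepsilon)$-approximation sets of cardinality polynomial in the instance size and $1/\varepsilon$. Our main result is the following.

**Theorem 1.** *Let $\Lambda\subseteq\mathbb R^p$ be a bounded semialgebraic set, defined over $\mathbb Q$, whose closed convex hull $C$ is $p$-dimensional.*

*(a) MIN is approximable over $\Lambda$ if and only if $C$ is a polytope.*

*(b) MAX is approximable over $\Lambda$.*

*(c) MAX\* is approximable over $\Lambda$ if and only if $\Lambda$ is contained in finitely many lines.*

Section 4 gives polynomial-time algorithms for all positive cases. Section 5 shows that all negative cases already occur for linear programs and for paths in planar acyclic graphs, whatever constant factor is allowed. Remark 1 treats unbounded sets.

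By part (a), the result of [16] extends to no other compact convex semialgebraic set, not even to a disc. Part (c) settles the open case of [16]. For polynomial dependencies, the classification takes a simple form.

**Corollary 2.** *Let $g_1,\dots,g_p$ be distinct non-constant monomials in $t\in[0,1]^q$ that include $t_1,\dots,t_q$. For objectives $\sum_i g_i(t)f_i(x)+f_{p+1}(x)$, MAX is always approximable. MIN is approximable if and only if all $g_i$ are multilinear.*

For example, suppose that arc costs are quadratic in a single parameter and all paths have positive cost. Then constant-factor approximation of shortest paths can require $n^{\Omega(\log n)}$ paths, while $n^{O(\log n)}$ paths suffice for an exact solution [11, Theorem 2].

Section 6 drops the assumption that $\Lambda$ is semialgebraic. It characterizes the compact sets over which minimization is approximable and gives a tight cardinality formula for every convex body.

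Two parts of Theorem 1 have close predecessors. If $C$ is a rational polytope, the existence of small sets in (a) follows from [16]. Existence in (b) can be deduced from the kernels of Agarwal, Har-Peled, and Varadarajan [2]. In these two cases, we contribute algorithms that call an approximate oracle only on $\Lambda$ and whose cardinality bounds have exponent $\dim\Lambda$. Note also that $\Lambda$ is fixed here, whereas [16] treats the polyhedron as part of the input.

## 3 Preliminaries

We write $\langle\cdot\rangle$ for the binary encoding length. A set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities. It is *defined over $\mathbb Q$* if their coefficients are rational. We use three standard facts [5, 8]:

- Quantifiers can be eliminated from such descriptions.
- A semialgebraic set is a finite union of cells, each the image of an open cube under a semialgebraic analytic diffeomorphism.
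- A semialgebraic function on $\mathbb R^p$ is analytic on finitely many connected open sets whose union is dense.

### 3.1 Assumptions

**Assumption 1.**

(a) The set $\Lambda$ is fixed and as in Theorem 1. We put $q:=\dim\Lambda$.

(b) An integer $L$, polynomial in the instance size, is known such that $X_{\rm pol}:=\{x\in X: f(x)\text{ is rational and }\langle f(x)\rangle\le L\}$ contains an optimal solution for each $\lambda\in\Lambda$.

(c) For a rational $\alpha$, an oracle returns an $\alpha$-approximate solution $x\in X_{\rm pol}$, together with $f(x)$, for a given $\lambda\in\Lambda$. Since $\Lambda$ may have no rational points, the oracle accepts algebraic coordinates of bounded degree.

In Sections 3 to 5, hidden constants may depend on $\Lambda$. Running times count an oracle call as one step. Table 1 summarizes the classification.

| Parameter set | MIN | MAX | MAX\* |
|---|---|---|---|
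| interval | yes [16] | yes [16] | **yes** |
| polytope, $p\ge2$ | yes [16] | yes [16] | no (cf. [16]) |
| any set on finitely many lines | **yes** | **yes** | **yes** |
| any other set for which $C$ is a polytope | **yes** | **yes** | **no** |
| $C$ is not a polytope | **no** | **yes** | **no** |

*Table 1: Whether approximation sets can be computed in polynomial time under Assumption 1. Bold entries are shown in this article.*

Given affine functions on $\mathbb R^p$, a *sign class* is a maximal subset of $\Lambda$ on which each function has a constant sign in $\{-,0,+\}$. The next lemma follows from [5, Chapters 7 and 13], where the counting bound is applied to the Zariski closure of $\Lambda$.

**Lemma 3 ([5]).** *Any $T$ rational affine functions have $O(T^q)$ sign classes. One point from each class can be computed in polynomial time. These points have algebraic coordinates of bounded degree and polynomial encoding length.*

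### 3.2 Removing Additive Errors

For a rational $0<\varepsilon<1$, let $B:=L+\langle\alpha\rangle+\langle\varepsilon\rangle$. Until the end of Section 4, the target factor is $\beta:=(1+\varepsilon)\alpha$ for minimization and $\beta:=(1-\varepsilon)\alpha$ for maximization. Optimal values may vanish, but a sufficiently small additive error is nevertheless harmless.

**Lemma 4.** *There is an integer $c>0$, depending only on $\Lambda$, such that $\delta:=2^{-cB}$ has the following property. Let $S\subseteq X_{\rm pol}$ be finite. Suppose that, for each $\lambda\in\Lambda$, some $x\in S$ satisfies $F_\lambda(x)\le\beta F^*(\lambda)+\delta$ (minimization) or $F_\lambda(x)\ge\beta F^*(\lambda)-\delta$ (maximization). Then $S$ is a $\beta$-approximation set.*

*Proof.* Suppose that $S$ fails at $\lambda^0$, and let $x^*\in X_{\rm pol}$ be optimal there. For $x\in S$, put $g_x(\lambda):=F_\lambda(x)-\beta F_\lambda(x^*)$, with the opposite sign for maximization. These affine functions have encoding length $O(B)$ and are positive at $\lambda^0$. It suffices to find a point of $\Lambda$ where all of them are at least $2^{-O(B)}$, since this contradicts the hypothesis for large $c$.

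Intersect a fixed rational box containing $\Lambda$ with the halfspaces $g_x\ge0$. The point $\lambda^0$ is a convex combination, with positive coefficients, of $r\le p+1$ vertices $v^1,\dots,v^r$ of this polytope. These vertices have encoding length $O(B)$. Each $g_x$ is non-negative at all of them and positive, hence at least $2^{-O(B)}$, at one of them.

Consider all $t\ge0$ for which $\Lambda$ contains a convex combination of $v^1,\dots,v^r$ with all coefficients at least $t$. They form an interval with right endpoint $t^*\in(0,1]$. By quantifier elimination, membership in this interval is decided by the signs of finitely many integer polynomials in $(t,v^1,\dots,v^r)$ that depend only on $\Lambda$ and $r$.

Thus, $t^*$ is a root of a non-zero polynomial of bounded degree whose coefficients have encoding length $O(B)$. Cauchy's root bound gives $t^*\ge2^{-O(B)}$. A point of $\Lambda$ that belongs to $t=t^*/2$ is as required. ∎

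## 4 The Approximation Algorithms

This section proves the positive statements of Theorem 1. Each algorithm only has to meet the hypothesis of Lemma 4.

### 4.1 Minimization

We use a logarithmic grid, as in [12, 13]. Its coordinates are the distances to the facets of $C$.

**Theorem 5.** *If $C$ is a polytope, a $\beta$-approximation set for MIN can be computed in time polynomial in $B$ and $1/\varepsilon$, using $O((B/\varepsilon)^q)$ oracle calls.*

*Proof.* Let $C=\{\lambda: h_1(\lambda),\dots,h_m(\lambda)\ge0\}$ be the facet description, scaled so that $h_i\le1$ on $C$. Its coefficients can be chosen algebraic. For $x\in X_{\rm pol}$, Farkas' lemma gives
$$F_\lambda(x)=c_0+\sum_{i=1}^m c_ih_i(\lambda)\qquad\text{with } c_0,\dots,c_m\ge0.$$
Evaluating at a fixed interior point of $C$ shows that $\sum_{i\ge1}c_i\le D$ for some $D=O(2^L)$.

Choose a rational $\eta=2^{-O(B)}\le1$ with $8\alpha D\eta\le\delta$. Choose rational affine functions $\tilde h_i$ with $h_i+\eta\le\tilde h_i\le h_i+2\eta$ on $C$. Let $\gamma:=\varepsilon/3$. Apply Lemma 3 to the functions $\tilde h_i-\eta(1+\gamma)^j$, where $j$ runs from $0$ until the threshold exceeds $3$. There are $O(B/\varepsilon)$ such functions. Call the oracle at one point of each sign class and return all answers.

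If $\lambda$ and $\mu$ lie in the same class, then $\tilde h_i(\lambda)\le(1+\gamma)\tilde h_i(\mu)$ for all $i$. Hence,
$$F_\lambda(x)\le(1+\gamma)\bigl(F_\mu(x)+2D\eta\bigr)\qquad\text{for all }x\in X_{\rm pol}.$$
Apply this first to the answer $x$ at $\mu$. Then apply it, with $\lambda$ and $\mu$ exchanged, to an optimal solution for $\lambda$. This gives
$$F_\lambda(x)\le(1+\gamma)^2\alpha F^*(\lambda)+8\alpha D\eta\le\beta F^*(\lambda)+\delta.\qquad ∎$$

### 4.2 Maximization with Non-Negative Values

For MAX, the optimal value is the restriction of a seminorm on $\mathbb R^{p+1}$. The algorithm searches for a basis in which a uniform grid resolves this seminorm. It improves the basis by exchanges that double the determinant, as in the barycentric spanners of Awerbuch and Kleinberg [4].

**Theorem 6.** *A $\beta$-approximation set for MAX of cardinality $O((\alpha\varepsilon)^{-q})$ can be computed in time polynomial in $B$ and $1/(\alpha\varepsilon)$, using $O(B(\alpha\varepsilon)^{-q})$ oracle calls.*

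*Proof.* Let $d:=p+1$ and $\tilde f(x):=f(x)+\delta e_d$. Define the seminorm
$$\rho(w):=\max_{x\in X_{\rm pol}}|w^{\mathsf T}\tilde f(x)|.$$
Since all values are non-negative, $\rho(\hat\lambda)=F^*(\lambda)+\delta$ on $\Lambda$.

We maintain a rational basis $w^1,\dots,w^d$ with $\rho(w^i)\le1$, starting from $w^i=2^{-L-1}e_i$. Let $\|w\|$ be the largest absolute coordinate of $w$ in this basis. Then $\rho(w)\le d\|w\|$. Put $\gamma:=1/\lceil16d/(\alpha\varepsilon)\rceil$. One iteration consists of three steps.

1. Let $c_i(\lambda)$ be the coordinates of $\hat\lambda$. Apply Lemma 3 to the functions $c_i-j\gamma c_l$ for all $i,l$ and all integers $|j|\le1/\gamma$.
2. For each resulting point $\mu$, obtain an answer $x_\mu$ from the oracle and put $v(\mu):=F_\mu(x_\mu)+\delta$. If $v(\mu)\ge\alpha\|\hat\mu\|/8$ for all $\mu$, return the answers of this iteration.
3. Otherwise, choose a violating $\mu$ and let $w$ be a rounding of $\alpha\hat\mu/(2v(\mu))$. Exchange $w$ for the basis vector on which it has the largest absolute coordinate.

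We first bound the number of iterations. We have $v(\mu)\ge\alpha\rho(\hat\mu)$ and $v(\mu)\ge\delta$. Before rounding, the vector in Step 3 therefore has $\rho\le1/2$, norm greater than $4$, and entries of size $O(1/\delta)$.

As long as the absolute determinant of the basis is at least its initial value, Cramer's rule bounds $\|\cdot\|$ by $2^{O(B)}$ times the standard maximum norm. Hence, one rounding precision $2^{-O(B)}$ ensures $\rho(w)\le1$ and $\|w\|\ge2$ in every iteration. Each exchange then at least doubles the absolute determinant. It starts at $2^{-O(B)}$ and never exceeds $2^{O(B)}$, so there are $O(B)$ iterations.

Now consider the last iteration. Let $\lambda\in\Lambda$, and let $\mu$ be the chosen point of its sign class. The vectors $u:=\hat\lambda/\|\hat\lambda\|$ and $u':=\hat\mu/\|\hat\mu\|$ attain their norm in a common coordinate, with the same sign. The ratios to this coordinate differ by at most $\gamma$, so $\|u-u'\|\le\gamma$.

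Put $y:=u'^{\mathsf T}\tilde f(x_\mu)$. Then $y\ge\alpha/8$ and $y\ge\alpha\rho(u')$, while $\rho(u-u')\le d\gamma\le\varepsilon y/2$. Consequently,
$$u^{\mathsf T}\tilde f(x_\mu)\ge(1-\varepsilon/2)y\qquad\text{and}\qquad\alpha\rho(u)\le(1+\varepsilon/2)y.$$
Thus, $F_\lambda(x_\mu)+\delta\ge\beta(F^*(\lambda)+\delta)$, and Lemma 4 applies. ∎

### 4.3 Maximization with Non-Negative Optimal Values

On a line, the sublevel sets of the convex function $F^*$ are intervals. We search for them one level at a time.

**Theorem 7.** *If $\Lambda$ is contained in finitely many lines, a $\beta$-approximation set for MAX\* can be computed in time polynomial in $B$ and $1/\varepsilon$, using $O(B^2/\varepsilon)$ oracle calls.*

*Proof.* The set $\Lambda$ is a finite union of algebraic points and open segments with algebraic endpoints. A point needs one call, so consider a segment and parametrize it by $t\in(0,1)$. Let $D=O(2^L)$, $D\ge1$, bound the absolute values and slopes of all functions $t\mapsto F_t(x)$ with $x\in X_{\rm pol}$.

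Put $\eta:=\delta/3$. The *thresholds* are $0$ and the numbers $\eta(1+\varepsilon)^j$, $j\ge0$, up to the first one that exceeds $D$. We run a search for each threshold $\theta$ and collect all answers in $S$.

During a search, let $I$ be the convex hull of the queried points whose answer had value below $\theta$. By convexity, $\alpha F^*<\theta$ on $I$. Let $J$ be the interval on which all answers so far have value below $\theta$. The set $J\setminus I$ consists of at most two intervals. We query a dyadic point of least denominator in the middle third of the longer one.

If the answer has value at least $\theta$, one side of this interval leaves $J$. Otherwise, one side joins $I$, unless $I$ was empty. So all queries but one reduce the length of $J\setminus I$ by at least one sixth. We stop after $O(B)$ queries, when this length is below $\eta/D$.

Every $t$ is now within $\eta/D$ of a point in $I$ or of a point in $(0,1)\setminus J$. Therefore,
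$$\alpha F^*(t)<\theta+\eta\qquad\text{or}\qquad\max_{x\in S}F_t(x)\ge\theta-\eta.$$
For $\theta=0$, the second alternative always holds, because $F^*\ge0$ keeps $I$ empty.

Given $t$, take the largest threshold $\theta\le\max\{0,\alpha F^*(t)-\eta\}$. The second alternative holds for it. The next threshold is at most $(1+\varepsilon)\theta+\eta$ and exceeds $\alpha F^*(t)-\eta$. Hence, $\theta\ge\beta F^*(t)-2\eta$, and $\max_{x\in S}F_t(x)\ge\beta F^*(t)-\delta$. ∎

## 5 Non-Approximable Problems

The following theorem gives the negative statements of Theorem 1. Its proof takes up most of this section.

**Theorem 8.** *Consider either MIN, where $C$ is not a polytope and $\beta\ge1$, or MAX\*, where $\Lambda$ is not contained in finitely many lines and $0<\beta\le1$. For fixed $\beta$, there are the following instances of this type over $\Lambda$.*

*(a) For every $k$, a linear program of size polynomial in $k$ whose $\beta$-approximation sets have more than $2^k$ elements.*

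*(b) For infinitely many $n$, a path problem in a planar acyclic graph with $n$ nodes and coefficients of $O(\log^2n)$ bits whose $\beta$-approximation sets have $n^{\Omega(\log n)}$ elements.*

*For MIN, all values are strictly positive, and $\beta$ may grow at the expense of $O(\log\beta)$ further bits per coefficient.*

The idea is that a curved boundary looks like a parabola at small scales. We first construct problems with many solutions exactly on a parabola and none below it. We then fit this parabola to the parameter set.

**Definition 2.** A *parabolic system* of height $W\ge1$ is a set $X$ with maps $a,b\colon X\to[-W,W]$ such that $b(x)\ge a(x)^2$ for all $x$. An integer $z$ is *attained* if $(a(x),b(x))=(z,z^2)$ for some $x$.

### 5.1 Parabolic Linear Programs and Graphs

For linear programs, we use the sawtooth approximation of the square function [7, 19].

**Lemma 9.** *There is a parabolic system of height $4^k$ that attains $0,\dots,2^k$, in which $X$ is a polytope with $O(k)$ inequalities and $a,b$ are linear.*

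*Proof.* Let $X$ consist of all $y\in[0,1]^{k+1}$ with $y_j\le2\min\{y_{j-1},1-y_{j-1}\}$ for $j=1,\dots,k$. Put
$$a:=2^ky_0,\qquad b:=4^k\Bigl(y_0-\sum_{j=1}^k4^{-j}y_j\Bigr).$$
With $\phi(s):=s(1-s)$, the constraints give
$$4\phi(y_{j-1})=1-(1-2y_{j-1})^2\ge1-(1-y_j)^2=y_j+\phi(y_j).$$
Hence, $\phi(y_0)\ge\sum_j4^{-j}y_j$, which is $b\ge a^2$. If $2^ky_0$ is an integer and each $y_j$ equals its upper bound, then $y_k\in\{0,1\}$ and equality holds throughout. ∎

For paths, a large number of extreme points is not enough, since we must also control their position. We keep the pattern of [9, 11, 14], which joins three copies of a smaller instance. We choose new weights for which $b-a^2$ measures the disagreement between the copies.

We begin with sequences. Fix $k\ge1$, and put
$$R:=k3^k,\qquad\eta_j:=2^k(8R)^{k+1-j}\quad(j=1,\dots,k+1).$$
For $0\le j\le k$, call an integer $\gamma$ *$j$-admissible* if $2^j$ divides $\gamma$ and $|\gamma|\le2\eta_{j+1}$. For such $\gamma$, we define functions $a_j^\gamma$ and $b_j^\gamma$ on $\{0,\dots,R\}^{3^j}$.

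Let $a_0^\gamma(u):=\gamma u$ and $b_0^\gamma(u):=\gamma^2u^2$. For $j\ge1$, split $u$ into consecutive thirds $u^1,u^2,u^3$ and put
$$\gamma_1:=\gamma_3:=\gamma/2-\eta_j,\qquad\gamma_2:=2\eta_j.$$
These numbers are $(j-1)$-admissible, and $\gamma_1\le-\eta_j/2$. Write $a_t:=a_{j-1}^{\gamma_t}(u^t)$ and $b_t:=b_{j-1}^{\gamma_t}(u^t)$. For $t=1,2$, let
$$D_t:=\gamma_t\cdot(\text{last entry of }u^t)-\gamma_{t+1}\cdot(\text{first entry of }u^{t+1}).$$
We define
$$a_j^\gamma(u):=a_1+a_2+a_3,\qquad b_j^\gamma(u):=3(b_1+b_2+b_3)-D_1^2-D_2^2.$$

Next, we describe the sequences that land on the parabola. Let $U_0(i):=(i)$. For $r=(r',r_j)\in\mathbb Z^j$, let
$$U_j(i;r):=\bigl(U_{j-1}(i;r'),\;U_{j-1}(i+r_j;r'),\;U_{j-1}(i;r')\bigr).$$
A sequence in $\{0,\dots,R\}^{3^j}$ is *regular* if it has this form. It then begins and ends with $i$, and $|r_l|\le R$ for all $l$. Put $A_0:=0$ and
$$A_j(r):=3A_{j-1}(r')+2\eta_jr_j=2\eta_j\sum_{l=1}^j(24R)^{j-l}r_l.$$
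Since $24R>2R$, the values of $A_j$ at distinct integer points of $[-R,R]^j$ differ by at least $2\eta_j$.

**Lemma 10.** *Let $\gamma$ be $j$-admissible and $\sigma:=b_j^\gamma(u)-a_j^\gamma(u)^2$. If $u=U_j(i;r)$, then $\sigma=0$ and $a_j^\gamma(u)=\gamma i+A_j(r)$. If $u$ is not regular, then $\sigma\ge\eta_j^2/4$.*

*Proof.* For $j=0$, every sequence is regular and the claim holds. Let $j\ge1$ and $\sigma_t:=b_t-a_t^2$, which is non-negative by induction. Expanding the definition gives
$$\sigma=3(\sigma_1+\sigma_2+\sigma_3)+\sum_{s<t}(a_s-a_t)^2-D_1^2-D_2^2.\tag{1}$$
Moreover, $D_1^2+D_2^2\le32R^2\eta_j^2$. We distinguish three cases, of which the first two require $j\ge2$.

*Case a): some $u^t$ is not regular.* Then $3\sigma_t\ge\frac34\eta_{j-1}^2=48R^2\eta_j^2$, so $\sigma\ge16R^2\eta_j^2$.

*Case b): $u^t=U_{j-1}(i_t;r^t)$ for all $t$, and $r^s\ne r^t$ for some $s,t$.* By induction,
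$$|a_s-a_t|\ge2\eta_{j-1}-4R\eta_j=12R\eta_j,$$
so $\sigma\ge112R^2\eta_j^2$.

*Case c): $u^t=U_{j-1}(i_t;r')$ for all $t$, with a common $r'$.* Then $a_t=\gamma_ti_t+A_{j-1}(r')$. Thus, $a_1-a_2=D_1$ and $a_2-a_3=D_2$, and (1) becomes
$$\sigma=\gamma_1^2(i_1-i_3)^2.$$
If $i_1\ne i_3$, then $u$ is not regular and $\sigma\ge\eta_j^2/4$. Otherwise, $u$ is regular with $i=i_1$ and $r_j=i_2-i_1$. In this case, $\sigma=0$ and
$$a_j^\gamma(u)=2\gamma_1i+\gamma_2(i+r_j)+3A_{j-1}(r')=\gamma i+A_j(r).\qquad ∎$$

Only neighboring entries interact in $b_j^\gamma$. We can therefore realize it by a chain of grids, each of which computes one product. Grids are used in a similar way in [1].

**Lemma 11.** *There is a planar acyclic graph with $2^{O(k)}$ nodes and integer arc weights $a,b$ of $O(k^2)$ bits whose source-sink paths form a parabolic system that attains at least $3^{k^2}$ integers. Source and sink lie on the outer face.*

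*Proof.* Let $T:=3^k$. Expanding the recursion gives
$$a_k^0(u)=\sum_{t=1}^T\omega_tu_t,\qquad b_k^0(u)=\sum_{t=1}^Td_tu_t^2-\sum_{t=1}^{T-1}c_tu_tu_{t+1},$$
with integer coefficients of $O(k^2)$ bits. All $c_t$ are positive, because $\gamma_1\gamma_2=\gamma_2\gamma_3<0$ at every level.

For $t=1,\dots,T-1$, block $t$ is a grid on $\{0,\dots,R\}^2$ with arcs directed rightwards and upwards. A rightward arc in row $y$ has $b$-weight $c_ty$. All other weights within the block are zero. *Entry $i$* is the node $(0,i)$, and *exit $i$* is the node $(R-i,R)$.

For $2\le t\le T-1$, join exit $i$ of block $t-1$ to entry $i$ of block $t$ by an arc with weights $a=\omega_ti$ and $b=d_ti^2-c_tRi$. The source is entry $0$ of the first block, and the sink is exit $0$ of the last. Draw each block above and to the right of its predecessor. The joining arcs can then be drawn as nested L-shapes, so the graph is planar, with source and sink on the outer face.

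The entries and exits used by a path define a sequence $u$ with $u_1=u_T=0$. In block $t$, the path has $R-u_{t+1}$ rightward arcs, all in rows at least $u_t$. Their weight is at least $c_tu_t(R-u_{t+1})$, with equality if they come first.

Summing up, the path has $a$-weight $a_k^0(u)$ and $b$-weight at least $b_k^0(u)$. Equality can be achieved for every $u$ with $u_1=u_T=0$. By Lemma 10, the paths form a parabolic system. The sequences $U_k(0;r)$ with $r\in\{0,\dots,3^k-1\}^k$ have entries in $\{0,\dots,R\}$, and they yield the distinct attained integers $A_k(r)$. ∎

### 5.2 Fitting the Parabola to the Parameter Set

**Lemma 12.** *Let $\Gamma\subseteq\mathbb R^p$ be a fixed bounded semialgebraic set whose closed convex hull is not a polytope. For $W\ge1$ and $0<\zeta\le1/2$, there are a rational affine map $\Psi\colon\mathbb R^2\to\mathbb R^{p+1}$ of encoding length $O(\log(W/\zeta))$ and points $\lambda_z\in\Gamma$ such that, for all $a,b,z\in[-W,W]$,*
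$$\hat\lambda^{\mathsf T}\Psi(a,b)\ge b-a^2-\zeta\qquad\text{for all }\lambda\in\Gamma,\tag{2}$$
$$\bigl|\hat\lambda_z^{\mathsf T}\Psi(a,b)-(b-a^2)-(a-z)^2\bigr|\le\zeta.\tag{3}$$

*Proof.* The support function $h(y):=\sup_{\lambda\in\Gamma}\lambda^{\mathsf T}y$ is finite, convex, and semialgebraic. It is therefore analytic on finitely many connected open sets with dense union.

Suppose that its Hessian vanishes on all of them. Then $h$ is affine on each, and in fact linear by positive homogeneity. By convexity and continuity, $h$ is the maximum of these linear functions. The closed convex hull of $\Gamma$ is then a polytope, a contradiction.

Hence, there are vectors $y^0$ and $e$ such that $\psi(s):=h(y^0+se)$ is analytic near $0$ with $\psi''(0)=2$. For small $\tau>0$, put
$$\Psi(a,b):=\tau^{-2}\bigl(-y^0-\tau ae,\;\psi(0)+\psi'(0)\tau a+\tau^2b\bigr).$$
For $\lambda\in\Gamma$, Taylor's theorem gives
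$$\hat\lambda^{\mathsf T}\Psi(a,b)\ge b-\tau^{-2}\bigl(\psi(\tau a)-\psi(0)-\psi'(0)\tau a\bigr)\ge b-a^2-O(\tau W^3).$$

Let $\lambda_z$ attain $h(y^0+\tau ze)$ in the closure of $\Gamma$. The affine function $s\mapsto\lambda_z^{\mathsf T}(y^0+se)$ lies below $\psi$ and touches it at $\tau z$, so it is the tangent there. Thus,
$$\hat\lambda_z^{\mathsf T}\Psi(a,b)=b-\tau^{-2}\bigl(\psi(\tau z)+\psi'(\tau z)\tau(a-z)-\psi(0)-\psi'(0)\tau a\bigr)=b-2az+z^2\pm O(\tau W^3).$$

Let $\tau$ be a small constant multiple of $\zeta/W^3$, so that both errors are at most $\zeta/3$. The coefficients of $\Psi$ have size $O(\tau^{-2})$. Round them to a precision that is a small constant multiple of $\zeta/W$. This gives the claimed encoding length and adds an error of at most $\zeta/3$. Finally, replace $\lambda_z$ by a sufficiently close point of $\Gamma$. ∎

*Proof of Theorem 8.* Take a parabolic system from Lemma 9 or Lemma 11. Any affine function of $(a,b)$ is a valid objective. In the graph, its constant term is added to the arcs leaving the source.

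For MIN, apply Lemma 12 with $\Gamma=\Lambda$ and $\zeta:=1/(12\lceil\beta\rceil)$. Put
$$f(x):=\Psi(a(x),b(x))+2\zeta e_{p+1}.$$
By (2), all values on $\Lambda$ are at least $\zeta$. If $z$ is attained, (3) gives $F^*(\lambda_z)\le3\zeta$. Again by (3), a $\beta$-approximate solution $x$ for $\lambda_z$ satisfies
$$(a(x)-z)^2+\zeta\le3\beta\zeta\le1/4.$$
Thus, $|a(x)-z|<1/2$, and distinct attained integers require distinct solutions.

For MAX\*, we first find a suitable $\Gamma\subseteq\Lambda$. Decompose $\Lambda$ into analytic cells. If some cell has dimension at least two, the projection of $\Lambda$ onto some two coordinates contains a closed disc. Let $\Gamma$ be the preimage of this disc in $\Lambda$.

Otherwise, some cell is a curve that lies on no line. At some point, its first two derivatives are linearly independent, and they remain so after projection onto some two coordinates. Let $\Gamma$ be a short closed subarc around this point, so that its projection is a strictly convex arc. In both cases, the closed convex hull of $\Gamma$ has a projection with infinitely many extreme points, so it is not a polytope.

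Apply Lemma 12 with $\zeta:=1/16$, and put
$$f(x):=\tfrac18e_{p+1}-\Psi(a(x),b(x)).$$
If $z$ is attained, some solution has value at least $1/16$ at $\lambda_z$. Every solution with positive value there satisfies $(a(x)-z)^2<3/16$. Again, distinct attained integers require distinct solutions.

To ensure $F^*\ge0$ on all of $\Lambda$, we add a solution of value zero. In the graph, this is an arc from source to sink, which preserves planarity. In the linear program, we follow [16] and pass to the polytope $\{(\xi x,\xi):x\in X,\ 0\le\xi\le1\}$ with objective $\xi f(x)$. Neither change creates a solution that is positive at two of the points $\lambda_z$.

Lemma 9 now gives (a). Lemma 11 gives (b), since $n=2^{\Theta(k)}$ and $3^{k^2}=n^{\Omega(\log n)}$. ∎

Theorems 5 to 8 together prove Theorem 1. In the shortest path instances, individual arcs can have negative cost. This is unavoidable: if every arc is non-negative on $\Lambda$, the result of [16] applies to the polyhedron on which all arcs are non-negative.

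*Proof of Corollary 2.* The set $\Lambda=g([0,1]^q)$ affinely spans $\mathbb R^p$, because distinct monomials are linearly independent. If all $g_i$ are multilinear, each $g(t)$ is a convex combination of the images of the $2^q$ corners, so $C$ is a polytope.

Otherwise, suppose that some $g_i$ has degree $e\ge2$ in $t_1$. The face of $C$ given by $t_2=\dots=t_q=1$ projects onto the convex hull of $\{(t,t^e):0\le t\le1\}$. Hence, $C$ is not a polytope. The claim follows from Theorem 1. ∎

**Remark 1.** The homogenization of [16] extends Theorem 1 to unbounded sets. If $C$ contains no line, the closed cone generated by $C\times\{1\}$ has a bounded section by a rational hyperplane. Scaling each $\hat\lambda$ onto this hyperplane preserves approximation sets and collinearity. The condition in (a) then becomes that $C$ is a polyhedron. Parts (b) and (c) need no restriction on $C$: one first splits $\Lambda$ along the orthants, and their proofs do not use that $C$ is $p$-dimensional.

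## 6 Arbitrary Parameter Sets

We now consider minimization over any compact set $\Lambda$ with $p$-dimensional convex hull $C$. Objective values may be real, and hidden constants depend only on $p$ unless stated otherwise.

For $\kappa\ge2$, an instance has *variation at most $\kappa$* if $0<F_\lambda(x)\le\kappa F_\mu(x)$ for all $x\in X$ and $\lambda,\mu\in\Lambda$. The number $\log\kappa$ takes the role of the encoding length. Let $N(\Lambda,\kappa,\varepsilon)$ be the worst-case cardinality of a smallest $(1+\varepsilon)$-approximation set over all such instances with compact $f(X)$.

A non-zero affine function has variation at most $\kappa$ exactly if it is non-negative on
$$K:=C+\tfrac1{\kappa-1}(C-C).$$
Indeed, if its range on $C$ is $[m,m']$, its minimum on $K$ is $(\kappa m-m')/(\kappa-1)$. For $\mu$ in the interior of $K$, put
$$M(\mu):=(K-\mu)\cap(\mu-K).$$
The sets $\mu+M(\mu)$ are the *Macbeath regions* of $K$, a standard tool for approximating a convex body by polytopes [3]. Vernicos and Walsh [18] relate that task to volume growth in Hilbert geometry, and the formula below is in the same spirit.

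A vector $h$ lies in $M(\mu)$ exactly if $|\ell(\mu+h)-\ell(\mu)|\le\ell(\mu)$ for every affine $\ell$ that is non-negative on $K$. For such $\ell$, for $0\le r<1$, and for $\lambda\in\mu+rM(\mu)$, it follows that
$$(1-r)\ell(\mu)\le\ell(\lambda)\le(1+r)\ell(\mu),\qquad(1-r)M(\mu)\subseteq M(\lambda)\subseteq(1+r)M(\mu).\tag{4}$$
Let $H$ be the least number of sets $\mu+\frac12M(\mu)$ with $\mu\in\Lambda$ that cover $\Lambda$.

**Theorem 13.** *There is an $\varepsilon_p>0$ such that, for $0<\varepsilon\le\varepsilon_p$,*
$$H\le N(\Lambda,\kappa,\varepsilon)\le O(\varepsilon^{-p/2}H).$$
*If $\Lambda$ is convex, then*
$$N(\Lambda,\kappa,\varepsilon)=\Theta(\varepsilon^{-p/2}V),\qquad\text{where }V:=\int_\Lambda\frac{d\lambda}{\operatorname{vol}M(\lambda)}.$$

*Proof.* We prove the upper bound, then both lower bounds, and finally $H=O(V)$ for convex $\Lambda$.

*Upper bound.* By [2], every compact $Y\subseteq\mathbb R^{p+1}$ has a subset of $O(\varepsilon^{-p/2})$ points that preserves the minimum of each linear function up to $\varepsilon$ times its range on $Y$.

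Fix a center $\mu$ of the cover, and let $X_\mu:=\{x:F_\mu(x)\le3F^*(\mu)\}$. Let $\lambda\in\mu+\frac12M(\mu)$. By (4), the set $X_\mu$ contains the optimal solutions for $\lambda$, and all its members satisfy $F_\lambda(x)\le9F^*(\lambda)$. Apply the cited result to $f(X_\mu)$ with accuracy $\varepsilon/9$, and take the union over all centers.

*Lower bounds.* By [17, Chapter 2], the interior of $K$ has a self-concordant barrier $\Phi$ with parameter $\nu=O(p)$. With $\|h\|_\mu^2:=h^{\mathsf T}\nabla^2\Phi(\mu)h$, it has the following properties:

- $(\nabla\Phi(\mu)^{\mathsf T}h)^2\le\nu\|h\|_\mu^2$;
- the unit ball of $\|\cdot\|_\mu$ lies in $M(\mu)$;
- $\|h\|_\lambda\ge\frac12\|h\|_\mu$ whenever $\|\lambda-\mu\|_\mu\le\frac12$.

Put $g:=\exp(-\Phi/(2\nu))$. The first property gives
$$-h^{\mathsf T}\nabla^2g(\lambda)h\ge g(\lambda)\|h\|_\lambda^2/(4\nu).$$
In particular, $g$ is concave, and its tangents are non-negative on $K$. As the minimum of its tangents, $g$ satisfies the first part of (4).

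Consider the instance with $X:=\Lambda$ in which $\lambda\mapsto F_\lambda(\mu)$ is the tangent of $g$ at $\mu$. It has variation at most $\kappa$, and $F^*=g$ on $\Lambda$. For $\|\lambda-\mu\|_\mu\le\frac12$, Taylor's theorem yields
$$F_\lambda(\mu)-g(\lambda)\ge\frac{g(\mu)}{64\nu}\|\lambda-\mu\|_\mu^2\ge\frac{g(\lambda)}{96\nu}\|\lambda-\mu\|_\mu^2.$$

Let $\varepsilon_p:=1/(400\nu)$, so that $r:=\sqrt{96\nu\varepsilon}<\frac12$. The set of all $\lambda$ with $F_\lambda(\mu)\le(1+\varepsilon)g(\lambda)$ is convex and contains $\mu$. It has no point with $r<\|\lambda-\mu\|_\mu\le\frac12$, so it lies in $\mu+rM(\mu)$. This proves $N\ge H$. By (4), the integral of $1/\operatorname{vol}M(\lambda)$ over $\mu+rM(\mu)$ is at most $(2r)^p$. This proves $N\ge V/(2r)^p$.

*Convex sets.* Let $\Lambda=C$. Choose a maximal family of disjoint sets $\mu+\frac15M(\mu)$ with $\mu\in C$. For each $\lambda\in C$, the set $\lambda+\frac15M(\lambda)$ meets one of them. Applying (4) at a common point gives $M(\lambda)\subseteq\frac32M(\mu)$, and hence $\lambda\in\mu+\frac12M(\mu)$. The family therefore has at least $H$ members. It remains to show that each member contributes $\Omega(1)$ to $V$.

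Place the centroid of $C$ at the origin, so that $-C\subseteq pC$. Put $s:=1/(\kappa-1)$ and $\theta:=1/(1+(p+1)s)\ge1/(p+2)$. Then $\theta K\subseteq C$. Since $s(C-C)\subseteq M(\mu)$, we also have $(1-\theta)\mu\in(p+1)M(\mu)$. Thus,
$$\theta\bigl(\mu+M(\mu)\bigr)\subseteq C\cap\bigl(\mu+(p+2)M(\mu)\bigr).$$
Shrink the left-hand set towards $\mu$ by the factor $5(p+2)$. The result lies in $C\cap(\mu+\frac15M(\mu))$ and has volume $\Omega(\operatorname{vol}M(\mu))$. By (4), it contributes $\Omega(1)$ to $V$. ∎

For a cube, direct integration gives $V=\ln^p\frac{\kappa+1}2$. For the unit ball, $\operatorname{vol}M(\lambda)=\Theta(t^{(p+1)/2})$, where $t$ is the distance from $\lambda$ to the boundary of $K$. The worst-case cardinalities are therefore
$$\Theta\bigl((\log\kappa)^p\,\varepsilon^{-p/2}\bigr)\ \text{ for boxes},\qquad\Theta\bigl(\kappa^{(p-1)/2}\,\varepsilon^{-p/2}\bigr)\ \text{ for ellipsoids with }p\ge2.$$

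The counterpart of Theorem 1(a) for arbitrary sets is as follows.

**Corollary 14.** *For a fixed compact set $\Lambda$, the number $N(\Lambda,\kappa,\varepsilon)$ is polynomially bounded in $\log\kappa$ and $1/\varepsilon$ if and only if, for all small $\delta>0$, some polytope with $\operatorname{poly}(\log(1/\delta))$ vertices is within Hausdorff distance $\delta$ of $C$.*

*Proof.* Here, constants may depend on $\Lambda$. Suppose that $N$ is polynomially bounded. Then so is $H$. Each $M(\mu)$ contains a polytope with $O(1)$ vertices that contains $\frac12M(\mu)$. Translate these polytopes to the centers of a smallest cover. Their convex hull has $O(H)$ vertices and lies between $C$ and $K$, so it is within distance $O(1/\kappa)$ of $C$.

Conversely, let $\delta$ be a small constant multiple of $1/\kappa$. Dilate the given polytope by a factor $1+\Theta(\delta)$ about an interior point of $C$. This yields a polytope $P\subseteq K$ that contains the $\delta$-neighborhood of $C$. It has $m=\operatorname{poly}(\log\kappa)$ facets. On $C$, the distances to their hyperplanes lie between $\delta$ and $O(1)$.

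Comparing these distances with the numbers $\delta(3/2)^j$ gives $O((m\log\kappa)^p)$ sign classes. By Farkas' lemma, every affine function that is non-negative on $K$ varies by a factor of at most $3/2$ within a class. So each class lies in $\mu+\frac12M(\mu)$ for any of its points $\mu$. Hence, $H=\operatorname{poly}(\log\kappa)$, and Theorem 13 applies. ∎

The closed convex hull of $\{(2^{-j},4^{-j}):j\in\mathbb N\}$ satisfies this criterion without being a polytope. Thus, the criterion reduces to polyhedrality only under an additional assumption, such as being semialgebraic.

## 7 Conclusion

We classified the semialgebraic parameter sets over which parametric problems can be approximated, for each of the three sign conditions. The three answers differ. Minimization depends only on the convex hull, which must be a polytope. Maximization with non-negative values needs no geometric condition. Maximization with non-negative optimal values is confined to finitely many lines.

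The negative results hold for linear programs and planar path problems, but not for every individual problem. Spanning trees, for instance, have small exact solution sets for fixed $p$ [15]. It remains open to characterize the combinatorial minimization problems that stay approximable over an ellipsoid.
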